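\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Noise Floor for Estimation of Distributions on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative networks can learn a distribution on a manifold at a Wasserstein-1 rate set by the intrinsic dimension. For samples with unknown noise of variance $\sigma^2$, the guarantee of Dahal, Havrilla, Chen, Zhao and Liao has an extra term $2\sigma$ that never decays. We prove that its order is optimal, even if the manifold is a known sphere and the noise is centered, independent of the data, and obeys sub-Gaussian moment bounds up to any fixed order $p$. We construct two smooth densities on the sphere, at distance of order $\sigma$, whose noisy observations have exactly the same law. We also determine what each further moment is worth. For small fixed $\sigma$ and densities in a fixed narrow band, with no smoothness assumed, the minimax error from $n$ samples is of order $1/p+\log\log n/\log n$. Finally, we show that on the quaternionic projective plane the floor of order $\sigma$ survives even for compactly supported noise.
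\end{abstract}

\section{Introduction}

A deep generative model represents a data distribution $Q$ as the image $g_\sharp\rho$ of a simple distribution $\rho$ under a neural network $g$. Its accuracy is commonly measured by the Wasserstein-1 distance
\[
W_1(Q,Q')=\sup_{\phi\in \mathrm{Lip}_1(\R^D)}\int\phi\,d(Q-Q').
\]
\citet{DHCZL} analyzed these models when $Q$ lives on a compact $d$-dimensional manifold $\Mm\subset\R^D$ and has a density bounded above and below. Their theory covers noisy samples
\begin{equation}\label{eq:model}
Y_i=X_i+\xi_i,\qquad X_i\sim Q,\quad \xi_i\sim\nu,\qquad i=1,\dots,n,
\end{equation}
where all that is known about $\nu$ is that $\E|\xi_i|^2\le\sigma^2$. Their bound for the trained network $\hat g_n$ reads
\begin{equation}\label{eq:source}
\E W_1((\hat g_n)_\sharp\rho,Q)\le C_\delta\, n^{-\frac1{d+\delta}}+2\sigma,\qquad \delta>0.
\end{equation}

The second term dominates for large $n$. If the noise may have a nonzero mean, translating $\Mm$ shows that this term is needed. For centered noise independent of $X_i$, there is good reason to think it is not. The usual obstacle to deconvolution with unknown noise is that one can move a convolution factor from the noise to the signal. On a closed manifold this is impossible, since blurring the signal moves it off the manifold. Moreover, every direction is normal to a sphere somewhere, so the noise should be visible in the way the samples leave the sphere. Indeed, a positive density on a sphere is identifiable under arbitrary unknown noise with independent coordinates \citep{CG}. This leads to two questions.

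\begin{description}
\item[Q1:] {\it If the noise is centered and independent of the data, can some estimator improve the order of the term $2\sigma$ in \eqref{eq:source}, given enough samples?}
\item[Q2:] {\it How much does control of higher moments of the noise reduce the error?}
\end{description}

The answer to \textbf{Q1} is no. For every $d\ge1$ and every finite $p$, Theorem \ref{thm:floor} gives smooth densities $Q,Q'$ on the unit sphere and centered noise laws $\nu,\nu'$, with $p$ moments at scale $\sigma$, such that
\[
Q*\nu=Q'*\nu'\qquad\text{and}\qquad W_1(Q,Q')\ge c_p\,\sigma .
\]
For \textbf{Q2}, Theorems \ref{thm:recovery} and \ref{thm:minimax} show that at a small fixed noise level, this floor decreases exactly like $1/p$. It disappears once all moments are finite. Theorem \ref{thm:HP} shows that the last statement depends on the manifold.

Both sides of the argument concern the zeros of the Fourier transform $\wh Q$. Near a smooth density on the sphere, the complex zero set contains closed shells, and two shells determine $Q$. Each shell meets the real frequencies. If the noise has all moments, a competitor $\wh{Q'}$ must vanish along the shell to infinite order at these real points, hence on the whole shell. If the noise has only $p$ moments, vanishing to order about $p$ is enough. For a suitable $Q$ this costs $O(p)$ linear conditions per shell, and for fixed $p$ only $O(1/\sigma)$ shells matter. A perturbation oscillating at a scale comparable to $\sigma$ can satisfy all of them.

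\section{Preliminaries}

We collect the facts about Fourier transforms and polynomials that the proofs use.

\textbf{Notation.} On $\CC^D$, $|z|$ is the Hermitian norm and $z\cdot z'=\sum_jz_jz_j'$. Real frequencies are denoted by $\zeta$. For a measure $f$ we write $\wh f(z)=\int e^{iz\cdot x}df(x)$, and for a distribution $\nu$ we write $\|\nu\|_k=(\int|x|^kd\nu)^{1/k}$. A function $H$ is \emph{Hermitian} if $H(-\zeta)=\overline{H(\zeta)}$. The uniform distribution on the unit sphere $\Sd$ is $\mu$. Constants $c,C>0$ may change between occurrences. They depend on $d$ and on the parameter $a$ of Assumption \ref{as:Q}, and subscripts indicate further dependence.

\subsection{Fourier Analysis}

If $Q$ is supported on $\Sd\subset\R^{d+1}$, then $\wh Q$ is entire and solves the Helmholtz equation $\Delta\wh Q+\wh Q=0$. We need two classical descriptions of such functions. The first is the product formula for the Bessel function $J_{(d-1)/2}$ \citep[Chapter XV]{Watson}. The second is the method of stationary phase \citep[Section 7.7]{Hormander}.

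\begin{proposition}\label{prop:classical}
\textup{(i)} We have $\wh\mu(z)=\prod_{k\ge1}(1-z\cdot z/\lambda_k)$, where $0<\lambda_1<\lambda_2<\cdots$ satisfy $ck\le\sqrt{\lambda_k}\le Ck$ and $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|\ge c|k-l|$.

\textup{(ii)} There is $c_d>0$ such that for $q\in C^\infty(\Sd)$, as $\re r\to+\infty$ with $\im r$ bounded, uniformly in $\omega\in\Sd$,
\[
\wh{q\mu}(r\omega)=c_d\,r^{-d/2}\left(e^{i(r-d\pi/4)}q(\omega)+e^{-i(r-d\pi/4)}q(-\omega)+O(|r|^{-1})\right).
\]
\end{proposition}

We split the product by setting
\[
P_K(u)=\prod_{k\le K}\Big(1-\frac u{\lambda_k}\Big),\qquad T_K(u)=\prod_{k>K}\Big(1-\frac u{\lambda_k}\Big),\qquad \tau_K=\sum_{k>K}\frac1{\lambda_k}\le\frac CK .
\]
Since $\lambda_l/|\lambda_l-\lambda_k|\le Cl/|l-k|$, the residue of $1/P_K$ at $\lambda_k$ has modulus at most $\lambda_kC^K\binom Kk$. Partial fractions then give
\begin{equation}\label{eq:PK}
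|1/P_K(u)|\le C^K/|\im u|.
\end{equation}

For $N>D$ put $w_N(x)=(1+|x|)^{-N}$ and $\|H\|_{(N)}=\max_{|\alpha|\le N}\|\partial^\alpha H\|_{L^1(\R^D)}$. By Fourier inversion, a Hermitian $H\in C^N(\R^D)$ of finite norm equals $\wh h$ for a real function $h$ with
\begin{equation}\label{eq:decay}
|h|\le (D+1)^N\|H\|_{(N)}\,w_N .
\end{equation}

\subsection{Polynomials and Moments}

Let $E_L(r)=\sum_{j\ge L}r^j/j!$. Then $E_L(r)\le r^Le^r/L!$, and $E_L(r)\le(er/L)^L$ for $r\le L$. If a signed measure $f$ on the closed unit ball has total variation at most $1$ and annihilates polynomials of degree less than $L$, then
\begin{equation}\label{eq:small}
|\wh f(z)|\le E_L(|z|).
\end{equation}

We use two standard facts about polynomials of degree at most $\ell$, where $\ell\ge1$. First, for a fixed ball $B$, the absolute values of the coefficients sum to at most $C_B^\ell$ times the $L^2(B)$ norm. This follows by expanding in Legendre polynomials on a cube inside $B$. Second, by Jackson's theorem, every $1$-Lipschitz function on $[-1,1]^D$ is uniformly within $C_D/\ell$ of such a polynomial.

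The next lemma supplies the oscillating perturbations.

\begin{lemma}\label{lem:bump}
Given $m\ge1$ real linear functionals on $C_c^\infty(\frac14,\frac34)$, there are a function $g$ in their common kernel with $|g|\le1$ and a $1$-Lipschitz function $\phi$ such that $\int\phi(x)g(x_1)\,d\mu\ge c/m$.
\end{lemma}
\begin{proof}
Place $2m$ disjoint rescaled copies $g_j$ of a smooth bump of height $1$ in $(\frac14,\frac34)$, each of width comparable to $1/m$. Consider the polytope of $b\in[-1,1]^{2m}$ for which $g=\sum b_jg_j$ lies in the kernel. At an extreme point, at least $m$ of the $b_j$ equal $\pm1$. The density of $x_1$ under $\mu$ is bounded below on $(\frac14,\frac34)$, so $\int g(x_1)^2d\mu\ge c$. Take $\phi(x)=g(x_1)/(Cm)$.
\end{proof}

\section{Main Results}

We state the construction first (Theorem \ref{thm:floor}), then a converse (Theorem \ref{thm:recovery}), and then the resulting minimax rates (Theorem \ref{thm:minimax}). The model is a special case of that of \citet{DHCZL}, so the lower bounds apply to theirs.

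\begin{assumption}\label{as:Q}
The manifold is the known sphere $\Sd\subset\R^{d+1}\times\{0\}\subset\R^D$, with $d\ge1$. For a fixed $a\in(0,1)$, $Q$ belongs to the class $\Qq(a)$ of distributions $q\mu$ with $1-a\le q\le1+a$.
\end{assumption}

\begin{assumption}\label{as:noise}
All the $X_i$ and $\xi_i$ in \eqref{eq:model} are independent. For some $0<\sigma\le1$ and $p\in\{2,3,\dots,\infty\}$, $\nu$ belongs to the class $\Nn(\sigma,p)$ of distributions on $\R^D$ with mean zero and
\[
\|\nu\|_k\le\sigma\sqrt{k/2}\qquad\text{for all integers }2\le k\le p .
\]
\end{assumption}

The case $p=2$ is the variance bound in \eqref{eq:source}, and $p=\infty$ is sub-Gaussian noise.

\begin{theorem}[Indistinguishable Distributions]\label{thm:floor}
Let $Q\in\Qq(a)$ have density proportional to $e^{ax_1/10}$. For every $0<\sigma\le1$ and every integer $p\ge2$, there are $Q'\in\Qq(a)$ with a $C^\infty$ density and $\nu,\nu'\in\Nn(\sigma,p)$ such that
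\[
Q*\nu=Q'*\nu'\qquad\text{and}\qquad W_1(Q,Q')\ge\max\Big\{c_p\,\sigma,\ \frac{c_\sigma}{p}\Big\}.
\]
Here $c_p$ does not depend on $\sigma$, $c_\sigma$ does not depend on $p$, and neither depends on $D$.
\end{theorem}

The two models produce the same data. Thus every estimator has expected error at least $W_1(Q,Q')/2$ in one of them, whatever the architecture, the training loss or the sample size. The proof is in Section \ref{sec:floor}.

\begin{theorem}[Recovery under Light Tails]\label{thm:recovery}
Let $Q_0$ have a positive $C^\infty$ density on $\Sd$. There are $\delta,\sigma_0,C>0$, depending only on $Q_0$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For each $2\le p\le\infty$ and $n\ge16$ there is an estimator $\tilde Q_n$ such that
\[
\E W_1(\tilde Q_n,Q)\le C\Big(\frac1p+\frac{\log\log n}{\log n}\Big)
\]
for all $\nu\in\Nn(\sigma_0,p)$ and all distributions $Q$ on $\Sd$ with $W_1(Q,Q_0)\le\delta$.
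\item[\textup{(ii)}] Let $Q$ be as in \textup{(i)} and let $Q'$ be any distribution on $\Sd$. If $\nu,\nu'\in\Nn(\sigma_0,2)$ have finite moments of every order and $Q*\nu=Q'*\nu'$, then $Q=Q'$.
\end{enumerate}
\end{theorem}

Here $Q$ need not have a density. Part (ii) puts no limit on the growth of the moments, so it shows that for small $\sigma$ some moment in Theorem \ref{thm:floor} has to be infinite. The proof is in Section \ref{sec:recovery}. Now define the minimax risk
\[
\Rr_n(\sigma,p)=\inf_{\tilde Q_n}\ \sup_{Q\in\Qq(a),\ \nu\in\Nn(\sigma,p)}\E W_1(\tilde Q_n,Q).
\]

\begin{theorem}[Minimax Rates]\label{thm:minimax}
The following hold with constants independent of $D$.
\begin{enumerate}
\item[\textup{(i)}] If $d\ge3$ and $p<\infty$, then for all $0<\sigma\le1$ and $n\ge1$,
\[
c_p\,(n^{-1/d}+\sigma)\le\Rr_n(\sigma,p)\le Cn^{-1/d}+\sigma .
\]
\item[\textup{(ii)}] For each $d\ge1$ there are $a_0,\sigma_0>0$ such that, if $a\le a_0$ and $0<\sigma\le\sigma_0$, then for all $2\le p\le\infty$ and $n\ge16$,
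\[
c_\sigma\Big(\frac1p+\frac{\log\log n}{\log n}\Big)\le\Rr_n(\sigma,p)\le C\Big(\frac1p+\frac{\log\log n}{\log n}\Big).
\]
\end{enumerate}
\end{theorem}

By part (i), for $d\ge3$ nothing in \eqref{eq:source} can be improved except $\delta$ and the constants. Part (ii) answers \textbf{Q2}. The proof is in Section \ref{sec:minimax}.

One might expect Theorem \ref{thm:recovery}(ii) to hold on every closed manifold. The next result, proved in Appendix \ref{app:HP}, shows that it does not.

\begin{theorem}[A Floor for Compactly Supported Noise]\label{thm:HP}
Let $\Mm\subset\R^{15}$ be the standard embedding of the quaternionic projective plane, a closed connected $8$-manifold, and let $Q$ be uniform on $\Mm$. For every $0<\sigma\le1$ and every integer $p\ge2$, there are a distribution $Q'=qQ$ with $q\in C^\infty(\Mm)$ and $|q-1|\le a$, and compactly supported $\nu,\nu'\in\Nn(\sigma,p)$, such that $Q*\nu=Q'*\nu'$ and $W_1(Q,Q')\ge c_p\,\sigma$.
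\end{theorem}

\textbf{Comparison to Related Works.} The closest results concern unknown noise with a product structure. \citet{GLL} proved identifiability when the noise splits into two independent blocks and the signal satisfies tail and dependence conditions. \citet{CG} applied this to spheres of unknown center and radius, with noise of any size. \citet{CGL} treated general supports and obtained nearly matching Wasserstein bounds of order $1/\log n$. Theorem \ref{thm:floor} shows that the product structure cannot simply be dropped, even for a known sphere and arbitrarily small noise. Theorem \ref{thm:recovery} shows that small, light-tailed noise needs no such structure. To our knowledge, neither the non-identifiability nor the $1/p$ law has appeared before.

With known noise, Wasserstein deconvolution was studied by \citet{DM}, and densities on a circle by \citet{Goldenshluger}. The rate $\log\log n/\log n$ is the one found by \citet{WY} for compactly supported signals on the line with known Gaussian noise. Our estimator and our Gaussian two-point bound follow their moment method. \citet{Divol} considers small noise normal to the manifold. Such noise depends on the signal, so that model is not a convolution.

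Three further ideas are borrowed. Separating the factors of a convolution by the complex zeros of its Fourier transform goes back to \citet{LB} in imaging. The Helmholtz equation for $\wh Q$ is used by \citet{CG} to estimate the radius. The divergence-form equation for a ratio of two solutions is classical; see for instance \citet{BCN}. We apply it on an annulus in complex frequency space.

\section{Proof of Main Results}

In this section we take $D=d+1$. This loses nothing: lower bounds can use noise in $\R^{d+1}\times\{0\}$, and projecting the data onto that subspace preserves all our conditions on the noise.

\subsection{Proof of Non-identifiability in Theorem \ref{thm:floor}}\label{sec:floor}

Put $\kappa=a/10$ and $Q=Z^{-1}e^{\kappa x_1}\mu$. Since $1\le Z\le e^\kappa$, the density of $Q$ is within $3\kappa$ of $1$. By Proposition \ref{prop:classical}(i), for every $K$,
\begin{equation}\label{eq:Qhat}
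\wh Q(z)=Z^{-1}P_K(s(z))\,T_K(s(z)),\qquad s(z)=(z_1-i\kappa)^2+z_2^2+\dots+z_D^2 .
\end{equation}
For real $\zeta$ we have $\im s(\zeta)=-2\kappa\zeta_1$. The exponential tilt therefore confines the real zeros of $\wh Q$ to the hyperplane $\zeta_1=0$.

We want to divide $\wh{Q'}\wh{\nu'}$ by $\wh Q$. The noise will account for the factor $T_K$. The following lemma deals with $P_K$.

\begin{lemma}\label{lem:division}
Let $K,N\ge1$ and $L\ge2$ be integers. There are $Q'\in\Qq(a)$ with a smooth density and a Hermitian $G\in C^N(\R^D)$, with $G(0)=0$ and $\nabla G(0)=0$, such that
\begin{gather}
W_1(Q,Q')\ge\frac{c}{L+KN},\qquad \wh{Q'}-\wh Q=P_K(s)\,G\quad\text{on }\R^D,\label{eq:sep}\\
|\partial^\alpha G(\zeta)|\le C^{K+N}N!\,E_L\big(C(K+|\zeta|)\big)\quad\text{for }|\alpha|\le N.\label{eq:G}
\end{gather}
\end{lemma}

\begin{proof}
We make $\wh{Q'}-\wh Q$ vanish to high order along the first $K$ shells at their real points, and then estimate the quotient.

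\textbf{Step 1: Choosing the perturbation.} For $g\in C_c^\infty(\frac14,\frac34)$ let $f=\kappa g(x_1)\mu$. This measure is invariant under orthogonal maps of $(x_2,\dots,x_D)$. Hence
\[
F(t,u)=\wh f\Big(t,\sqrt{u-(t-i\kappa)^2},0,\dots,0\Big)=\sum_{j\ge0}F_j(u)\,t^j
\]
is a well-defined entire function on $\CC^2$, and $\wh f(z)=F(z_1,s(z))$. Choose $g$ by Lemma \ref{lem:bump}, subject to the $L+2K(N+2)$ real linear conditions
\[
\int x_1^j\,df=0\quad(0\le j<L),\qquad F_j(\lambda_k)=0\quad(0\le j\le N+1,\ 1\le k\le K).
\]
Then $Q'=Q+f$ lies in $\Qq(a)$ and satisfies the bound on $W_1$. Averaging a polynomial over the orthogonal maps above gives, on $\Sd$, a polynomial in $x_1$ of no larger degree. So $f$ annihilates all polynomials of degree less than $L$, and \eqref{eq:small} holds.

\textbf{Step 2: Splitting the quotient.} Let $F^\flat=\sum_{j\le N+1}F_j(u)t^j$, and define
\[
G_0(z)=\frac{F^\flat(z_1,s(z))}{P_K(s(z))},\qquad G_1(z)=\frac{(F-F^\flat)(z_1,s(z))}{P_K(s(z))}.
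\]
By Step 1, $F^\flat/P_K$ is entire, and so is $G_0$. Fix $\zeta\in\R^D$ and put $\rho=C_0(K+|\zeta|)\ge1$. Take $C_0$ so large that $\rho^2\ge2\lambda_K$ and that $|z_1|\le\rho$, $|s|\le\rho^2$ and $|\nabla s|\le\rho$ on the unit polydisc about $\zeta$.

By \eqref{eq:small}, $|F|\le B:=E_L(4\rho)$ when $|t|\le2\rho$ and $|u|\le\rho^2$. Cauchy's estimates in $t$ give
\begin{equation}\label{eq:Fflat}
|F^\flat|\le2B,\qquad |F-F^\flat|\le2B\Big(\frac{|t|}{2\rho}\Big)^{N+2}\qquad(|t|\le\rho,\ |u|\le\rho^2).
\end{equation}
On $|u|=\rho^2$ we have $|P_K(u)|\ge1$. The maximum principle in $u$ then gives $|G_0|\le2B$ on the unit polydisc about $\zeta$, and so $|\partial^\alpha G_0(\zeta)|\le2B\,\alpha!$.

\textbf{Step 3: Crossing the hyperplane.} Suppose $\zeta_1\ne0$. On the polydisc about $\zeta$ of radius $\kappa|\zeta_1|/(D\rho)\le1$, we have $|z_1|\le2|\zeta_1|$ and $|\im s(z)|\ge\kappa|\zeta_1|$. There \eqref{eq:PK} and \eqref{eq:Fflat} give $|G_1|\le2BC^K\kappa^{-1}(|\zeta_1|/\rho)^{N+1}$. Hence
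\[
|\partial^\alpha G_1(\zeta)|\le2BC^KN!\,(D/\kappa)^{N+1}\,\frac{|\zeta_1|}{\rho}\qquad(|\alpha|\le N).
\]
These derivatives tend to zero locally uniformly as $\zeta_1\to0$. So $G_1$, set to zero on $\zeta_1=0$, belongs to $C^N(\R^D)$, and $G=G_0+G_1$ satisfies \eqref{eq:sep} and \eqref{eq:G}. It is Hermitian because $\wh f$ and $P_K(s)$ are. It vanishes to second order at $0$ because $L\ge2$ and $P_K(s(0))>0$.
\end{proof}

The quotient produces a signed correction to the noise. The next lemma absorbs it into a small polynomial tail. From now on, $N=p+D+1$ and $w=w_N$.

\begin{lemma}\label{lem:positive}
There is $c_0>0$, depending only on $D$, with the following property. Let $\beta\in\Nn(\sigma/2,p)$, and let $H\in C^N(\R^D)$ be Hermitian with $H(0)=0$, $\nabla H(0)=0$ and
\[
\wh Q\,H=(\wh{Q'}-\wh Q)\,\wh\beta,\qquad \|H\|_{(N)}\le(c_0\sigma)^N .
\]
Then $Q*\nu=Q'*\nu'$ for some $\nu,\nu'\in\Nn(\sigma,p)$.
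\end{lemma}

\begin{proof}
Let $\varepsilon=(\sigma/5)^p/\int w_{D+1}$. The symmetric distribution $\theta=(1-\varepsilon\int w)\delta_0+\varepsilon w\,dx$ has $\|\theta\|_k\le\sigma/5$ for $k\le p$. If $c_0$ is small, \eqref{eq:decay} gives $H=\wh h$ with $h$ real and $|h|\le2^{-2N-3}\varepsilon w$. Set
\[
\nu'=\beta*\theta,\qquad \nu=(\beta+h)*\theta .
\]
Both have mass one and mean zero, and $Q*\nu=Q'*\nu'$ by taking Fourier transforms.

Since $w*w\le2^{N+1}(\int w)\,w$, we have $w*\theta\le2^{N+2}w$, and so $|h*\theta|\le2^{-N-1}\varepsilon w$. By Chebyshev's inequality $\beta$ gives mass at least $\frac12$ to the unit ball, so $\nu'\ge\varepsilon\,\beta*w\ge2^{-N-1}\varepsilon w$. Hence $0\le\nu\le2\nu'$. For $2\le k\le p$, both $\|\nu\|_k$ and $\|\nu'\|_k$ are at most $\sqrt2\,(\frac12+\frac15)\,\sigma\sqrt{k/2}<\sigma\sqrt{k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
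Suppose that $\beta\in\Nn(\sigma/2,p)$ satisfies
\begin{equation}\label{eq:Psi}
Z\wh\beta=T_K(s)\,\Psi\quad\text{on }\R^D,\qquad\Psi\text{ smooth and Hermitian}.
\end{equation}
By \eqref{eq:Qhat} and \eqref{eq:sep}, Lemma \ref{lem:positive} applies to $H=\Psi G$ provided that
\begin{equation}\label{eq:goal}
\|\Psi G\|_{(N)}\le(c_0\sigma)^N .
\end{equation}
We give two choices of $\beta$, $K$ and $L$. The theorem follows by taking the better one.

\textbf{Step 1: The bound $c_p\sigma$.} Fix an even Schwartz probability density whose Fourier transform is supported in the unit ball. For example, normalize the square of the Fourier transform of a real even bump supported in $B(0,\frac12)$. Rescale it to obtain $\beta\in\Nn(\sigma/2,p)$ with $\wh\beta$ supported in $B(0,R)$, where $R=C_p/\sigma\ge1/\sigma$.

Choose $K=\lceil CR\rceil\ge R$ so that $|s|\le\lambda_{K+1}/2$ on all unit polydiscs centered in the closure of $B(0,R)$. On these polydiscs $|1/T_K(s)|\le e^{2|s|\tau_K}\le C^K$. So \eqref{eq:Psi} holds with $\Psi$ supported in $B(0,R)$, and $|\partial^\alpha\Psi|\le C_pC^K$ for $|\alpha|\le N$. Take $L=AK$, where the integer $A$ is large in terms of $p,d,a$. By \eqref{eq:G},
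\[
\|\Psi G\|_{(N)}\le C_p\,C^KE_L(CK)\le C_p\,C^K\Big(\frac{eC}{A}\Big)^{AK}\le e^{-A/\sigma}\le N!\Big(\frac\sigma A\Big)^N\le(c_0\sigma)^N .
\]
Now \eqref{eq:sep} gives $W_1(Q,Q')\ge c/((A+N)K)\ge c_p\sigma$.

\textbf{Step 2: Sub-Gaussian noise with prescribed zeros.} For the second bound we need one $\beta$ that works for all $p$. The probability density proportional to $|x|^2e^{-\lambda|x|^2/(2D)}$ has Fourier transform $(1-|\zeta|^2/\lambda)e^{-D|\zeta|^2/(2\lambda)}$. By L\'evy's continuity theorem, the convolution of these laws over $\lambda=\lambda_k$, $k>K$, converges to a distribution $\beta_0$ with
\[
\wh{\beta_0}(z)=e^{-D\tau_K\,z\cdot z/2}\,T_K(z\cdot z).
\]
The right side is entire, so the identity holds on $\CC^D$. In particular $\int e^{y\cdot x}d\beta_0\le e^{(D/2+1)\tau_K|y|^2}$, which gives $\|\beta_0\|_k\le C\sqrt{k\tau_K}$ for all $k$.

Let $\beta$ be the law proportional to $e^{\kappa x_1}\beta_0$, translated to have mean zero. By Cauchy--Schwarz, $\|\beta\|_k\le C\|\beta_0\|_{2k}$. Thus $\beta\in\Nn(\sigma/2,\infty)$ for $K=\lceil C/\sigma^2\rceil$. The tilt replaces $z\cdot z$ by $s(z)$. So \eqref{eq:Psi} holds with
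\[
\Psi(\zeta)=b\,e^{iv\cdot\zeta-\tau|\zeta|^2},
\]
where $b,\tau>0$ and $v\in\R^D$ do not depend on $p$.

\textbf{Step 3: The bound $c_\sigma/p$.} Cauchy's estimates give $|\partial^\alpha\Psi|\le C_\sigma\,\alpha!\,e^{-\tau|\zeta|^2/2}$. For $r=C(K+|\zeta|)$ we have $r^Le^{-\tau|\zeta|^2/4}\le(C_\sigma L)^{L/2}$. Combining these with \eqref{eq:G} and $E_L(r)\le r^Le^r/L!$, we get
\[
\|\Psi G\|_{(N)}\le C_\sigma^N\,N^{2N}\,(C_\sigma/L)^{L/2}.
\]
For $L=AN$ with $A\ge4$, this is at most $C_\sigma^N(C_\sigma/A)^{AN/2}$. So \eqref{eq:goal} holds for an integer $A$ that does not depend on $p$. Then $W_1(Q,Q')\ge c/((A+K)N)\ge c_\sigma/p$.
\end{proof}

\subsection{Proof of Recovery in Theorem \ref{thm:recovery}}\label{sec:recovery}

In this subsection constants may depend on $Q_0=q_0\mu$. The main step is that two shells of zeros determine $\wh Q$, in a stable way.

\begin{lemma}\label{lem:shell}
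There are $\delta,R_1,C>0$ and a ball $B\subset\R^D$ of radius at most $1$ such that the following holds for every distribution $Q$ on $\Sd$ with $W_1(Q,Q_0)\le\delta$. There are real-analytic functions $r_0,r_1:\Sd\to\CC$ with
\[
\wh Q(r_j(\omega)\omega)=0,\qquad r_j(-\omega)=\overline{r_j(\omega)},\qquad |r_j|<R_1 .
\]
If a distribution $Q'$ on $\Sd$ satisfies $|\wh{Q'}(r_j(\omega)\omega)|\le\eta$ for all $j$ and $\omega$, then
\[
\|\wh{Q'}-\lambda\wh Q\|_{L^2(B)}\le C\eta^{1/4}\qquad\text{for some }\lambda\in\CC\text{ with }|\lambda|\le C.
\]
\end{lemma}

\begin{proof}
We join two consecutive shells by an annulus on which $\wh Q$ is nearly positive, and run an energy estimate there. We choose a small $\varepsilon>0$ depending only on $d$, then a large $R$, and then a small $\delta$. We may assume $\eta\le1$.

\textbf{Step 1: Locating the shells.} Put
\[
\gamma(\omega)=\tfrac12\log\frac{q_0(\omega)}{q_0(-\omega)},\qquad b(\omega)=2c_d\sqrt{q_0(\omega)q_0(-\omega)} .
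\]
For $R\in d\pi/4-\pi/2+2\pi\mathbb Z$ and complex $|t|\le6$, define
\[
S(t,\omega)=\frac{r^{d/2}\,\wh Q(r\omega)}{b(\omega)},\qquad r=R+t+i\gamma(\omega).
\]
If $Q=Q_0$, Proposition \ref{prop:classical}(ii) gives $S=\sin t+O(1/R)$. Differentiating $\wh{Q_0}(r\omega)$ along a rotation of $\omega$, with $r$ fixed, replaces $q_0$ by a derivative of $q_0$. So the same proposition and Cauchy's estimate in $t$ bound $\nabla_\omega S$ on $|t|\le5$ independently of $R$. As $\delta\to0$, $\wh Q$ and its derivatives tend to those of $\wh{Q_0}$ uniformly on compact sets. Hence, for $R$ large and then $\delta$ small,
\[
|S-\sin t|\le\varepsilon\quad(|t|\le6),\qquad|\nabla_\omega S|\le C_1\quad(|t|\le5),
\]
with $C_1$ independent of $\varepsilon$ and $R$. Also $\partial_tS=\cos t+O(\varepsilon)$ for $|t|\le5$.

By Rouch\'e's theorem, for $j=0,1$ the function $S(\cdot,\omega)$ has exactly one zero $j\pi+t_j(\omega)$ with $|t_j|<2\varepsilon$, and it is simple. By the implicit function theorem, $|\nabla t_j|\le2C_1$, and each higher derivative of $t_j$ is bounded uniformly in $Q$. Set $r_j=R+j\pi+t_j+i\gamma$. This is a continuous family of simple zeros of the analytic function $\wh Q(r\omega)$, so it is real-analytic. The identity $S(\bar t,-\omega)=\overline{S(t,\omega)}$ gives $r_j(-\omega)=\overline{r_j(\omega)}$.

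\textbf{Step 2: Building the annulus.} The odd function $\gamma$ vanishes at some $\omega_0$. Before choosing $R$, fix a smooth cutoff $\chi_1:\Sd\to[0,1]$ that equals $1$ near $\omega_0$ and is supported where $|\gamma|\le\varepsilon$. Fix also a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in $[-\frac12,\frac12]$. On $\Omega=\{(R+t)\omega:0\le t\le\pi,\ \omega\in\Sd\}$ define
\begin{align*}
\vartheta(t,\omega)&=t+\chi(t)t_0(\omega)+\chi(t-\pi)t_1(\omega)-i\chi(t-\tfrac\pi2)\chi_1(\omega)\gamma(\omega),\\
\Phi((R+t)\omega)&=\big(R+\vartheta(t,\omega)+i\gamma(\omega)\big)\,\omega\in\CC^D .
\end{align*}
The map $\Phi$ sends $\partial\Omega$ to the two shells. It is the identity on a small ball $B$ about $(R+\frac\pi2)\omega_0$, which does not depend on $Q$. The radial derivative of $\Phi-\mathrm{id}$ is $O(\varepsilon)$, and its tangential derivatives are $O(C_\varepsilon/R)$. So for large $R$ the Jacobian matrix satisfies $\Phi'=I+O(\varepsilon)$.

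Let $U=\wh Q\circ\Phi$. The function $S(\vartheta(t,\omega),\omega)-\sin t$ vanishes at $t=0$ and $t=\pi$, and its $t$-derivative is $O(\varepsilon)$. Therefore
\[
U=(1+O(\varepsilon))\,R^{-d/2}\,b(\omega)\sin t\qquad\text{on }\Omega .
\]
Put $J=\det\Phi'$ and $\mathbf A=J\,(\Phi')^{-1}(\Phi')^{-\top}$. The matrix $\mathbf A$ is symmetric and equals $I+O(\varepsilon)$. For small $\varepsilon$ we obtain
\begin{equation}\label{eq:coercive}
\re\big(U^2\,\mathbf Av\cdot\bar v\big)\ge\tfrac12|U|^2|v|^2\qquad(v\in\CC^D).
\end{equation}
From here on $\varepsilon$, $R$ and $\delta$ are fixed.

\textbf{Step 3: The energy estimate.} Let $V=\wh{Q'}\circ\Phi$ and $\Ll=\dv(\mathbf A\nabla\,\cdot\,)+J$. For entire $v$, the chain rule and Piola's identity give $\Ll(v\circ\Phi)=J\,(\Delta v+v)\circ\Phi$. Piola's identity only uses the equality of mixed partials, so it holds for complex-valued $\Phi$. Thus $\Ll U=\Ll V=0$.

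The restriction of $V$ to $\partial\Omega$ is at most $\eta$ in modulus and is bounded in $C^4$. By interpolation its $C^2$ norm is at most $C\eta^{1/2}$. Extending it affinely in $t$ gives a function $V_0$ with $\|V_0\|_{C^2(\Omega)}\le C\eta^{1/2}$. Since $U$ vanishes only on $\partial\Omega$, and exactly to first order, $\psi=(V-V_0)/U$ is smooth up to the boundary. It satisfies
\[
\dv(U^2\mathbf A\nabla\psi)=U\Ll(U\psi)-U\psi\,\Ll U=-U\Ll V_0 .
\]
Multiply by $\bar\psi$ and integrate by parts. The boundary term vanishes because $U=0$ there, and \eqref{eq:coercive} gives
\[
\tfrac12\int_\Omega|U|^2|\nabla\psi|^2\le\int_\Omega|V-V_0|\,|\Ll V_0|\le C\eta^{1/2}.
\]
On $B$ we have $U=\wh Q$, $V=\wh{Q'}$, $|U|\ge c$ and $|\psi|\le C$. Let $\lambda$ be the average of $\psi$ over $B$. Since $V-\lambda U=(\psi-\lambda)U+V_0$, the Poincar\'e inequality finishes the proof.
\end{proof}

For two distributions write $\mathsf d_k(P,P')=\max_{|\alpha|\le k}|\int y^\alpha\,d(P-P')|$. We next show that $k$ moments of the noisy data determine $Q$ to accuracy $1/k$.

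\begin{lemma}\label{lem:moments}
There are $\sigma_0\in(0,1]$ and $C$ such that the following holds. Let $Q$ be as in Lemma \ref{lem:shell}, let $Q'$ be a distribution on $\Sd$, and let $\nu,\nu'\in\Nn(\sigma_0,k)$ with $k\ge2$. If $\mathsf d_k(Q*\nu,Q'*\nu')\le k^{-k}$, then $W_1(Q,Q')\le C/k$.
\end{lemma}

\begin{proof}
We may assume $k\ge16$, since $W_1(Q,Q')\le2$.

\textbf{Step 1: Smallness on the shells.} Let $\Pi$ and $\Pi'$ be the Taylor polynomials of degree $k$ of $\wh\nu$ and $\wh{\nu'}$ at $0$, and let $|z|\le R_1$. For small $\sigma_0$,
\[
|\Pi'(z)-1|\le\sum_{j\ge2}\frac{(R_1\sigma_0\sqrt j)^j}{j!}\le\frac12 .
\]
Expand $\wh Q\,\Pi-\wh{Q'}\,\Pi'$ into homogeneous terms. For $j\le k$, the term of degree $j$ is $\frac1{j!}\int(iz\cdot y)^j\,d(Q*\nu-Q'*\nu')$, and these terms total at most $Ck^{-k}$. For $j>k$, the term of degree $j$ is at most $2R_1^j(1+\sqrt j)^j/j!$, and these total at most $(C/k)^{k/2}$. Since $\wh Q$ vanishes on the shells, Lemma \ref{lem:shell} applies with $\eta=(C/k)^{k/2}$.

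\textbf{Step 2: From a ball of frequencies to $W_1$.} Let $\zeta_0$ be the center of $B$, and put $f=e^{i\zeta_0\cdot x}(Q'-\lambda Q)$ and $\ell=\lfloor k/16\rfloor$. On $B-\zeta_0$, the $L^2$ norm of $\wh f$ is at most $C^kk^{-2\ell}$. On that ball, $\wh f$ differs from its Taylor polynomial of degree $2\ell$ by at most $C/(2\ell)!\le C^kk^{-2\ell}$. So the coefficients of this polynomial are at most $C^kk^{-2\ell}$, and
\[
\Big|\int x^\alpha df\Big|\le\alpha!\,C^kk^{-2\ell}\le C^kk^{-\ell}\qquad(|\alpha|\le\ell).
\]
Let $\phi$ be $1$-Lipschitz with $|\phi(0)|\le1$. On $[-1,1]^D$, the function $\phi\,e^{-i\zeta_0\cdot x}$ is within $C/\ell$ of a polynomial of degree at most $\ell$, whose coefficients have absolute sum at most $C^\ell$. Hence
\[
\Big|\int\phi\,d(Q'-\lambda Q)\Big|\le\frac C\ell+C^kk^{-\ell}\le\frac Ck .
\]
Taking $\phi=1$ gives $|1-\lambda|\le C/k$, and the lemma follows.
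\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
(i) Let $k=\min\{\lfloor p/2\rfloor,\lfloor\log n/(10\log\log n)\rfloor\}$. If $k<2$, any distribution on $\Sd$ will do. Otherwise let $P_n$ be the empirical law of the $Y_i$. Choose a distribution $\tilde Q_n$ on $\Sd$ and $\tilde\nu\in\Nn(\sigma_0,p)$ that minimize $\mathsf d_k(\tilde Q_n*\tilde\nu,P_n)$ up to $1/n$. Searching a countable dense set of moment vectors makes the choice measurable.

We have $\E|Y_1|^{2j}\le(1+\sqrt k)^{2k}$ for $j\le k$, and there are at most $C^k$ monomials of degree at most $k$. Therefore
\[
\E\,\mathsf d_k(\tilde Q_n*\tilde\nu,Q*\nu)\le2\,\E\,\mathsf d_k(P_n,Q*\nu)+\frac1n\le\frac{(Ck)^{k/2}}{\sqrt n}.
\]
Since $k^k\le n^{1/10}$, Markov's inequality shows that Lemma \ref{lem:moments} applies outside an event of probability at most $Cn^{-1/4}$. The risk is thus at most $C/k+Cn^{-1/4}$, which gives (i).

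(ii) Decrease $\sigma_0$ so that $\sigma_0R_1\le1$. Then $|\wh{\nu'}(\zeta)|\ge\frac12$ for real $|\zeta|<R_1$. On this real ball $\wh{Q'}=m\,\wh Q$, where $m=\wh\nu/\wh{\nu'}$ is $C^\infty$.

Fix $j\in\{0,1\}$. The function $\im r_j$ is odd, so it vanishes at some $\omega_*$, and $\zeta_*=r_j(\omega_*)\omega_*$ is real. Let $m_l$ be the Taylor polynomial of $m$ of degree $l$ at $\zeta_*$. The entire function $\wh{Q'}-m_l\wh Q$ vanishes to order $l+1$ at $\zeta_*$. Hence
\[
\wh{Q'}(r_j(\omega)\omega)=O(|\omega-\omega_*|^{l+1})\qquad\text{for every }l.
\]
The left side is real-analytic on the connected manifold $\Sd$, so it is identically zero. Lemma \ref{lem:shell} with $\eta=0$ gives $\wh{Q'}=\lambda\wh Q$ on $B$, and therefore everywhere. Evaluating at $0$ gives $\lambda=1$.
\end{proof}

\subsection{Proof of the Minimax Rates in Theorem \ref{thm:minimax}}\label{sec:minimax}

It remains to add the dependence on $n$, for which the arguments are standard.

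\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Theorem \ref{thm:floor} gives $\Rr_n\ge\frac12\max\{c_p\sigma,c_\sigma/p\}$ for all $n$ and all finite $p$.

(i) For $d\ge3$, the empirical law of the $X_i$ is within $Cn^{-1/d}$ of $Q$ in expected $W_1$ \citep{Dudley}. The empirical law of the $Y_i$ is within $\E|\xi_1|\le\sigma$ of it in expectation. This proves the upper bound.

For the term $n^{-1/d}$ in the lower bound, take $\nu=\delta_0$. Choose $2n$ disjoint balls $B(v_j,r)$ with $v_j\in\Sd$ and $r\ge cn^{-1/d}$, each of $\mu$-measure at most $1/(4n)$. Let
\[
\phi_j=\Big(1-\frac{|x-v_j|}r\Big)_+-\Big(1-\frac{|x-v_{n+j}|}r\Big)_+,\qquad Q_\epsilon=\Big(1+a\sum_{j=1}^n\epsilon_j\phi_j\Big)\mu,
\]
with independent uniform signs $\epsilon_j$. Testing against $\frac r2\sum(\epsilon_j-\epsilon_j')\phi_j$ shows that $W_1(Q_\epsilon,Q_{\epsilon'})\ge cr^{d+1}\,\#\{j:\epsilon_j\ne\epsilon_j'\}$. On average, at least $n/2$ of the $\phi_j$ vanish at every sample. Flipping all their signs preserves the posterior law. By the triangle inequality, the Bayes risk is at least $cnr^{d+1}\ge cn^{-1/d}$.

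(ii) Every $Q\in\Qq(a)$ has $W_1(Q,\mu)\le a$. So the upper bound is Theorem \ref{thm:recovery}(i) with $Q_0=\mu$.

For the remaining term of the lower bound, let $\Gamma$ be the density of $N(0,\tau^2I)$, with $\tau=c\sigma$ so that this law belongs to $\Nn(\sigma,\infty)$. As in Step 1 of Lemma \ref{lem:division}, Lemma \ref{lem:bump} gives $f=ag(x_1)\mu$ that annihilates polynomials of degree less than $L$ and has $W_1(\mu,\mu+f)\ge c/L$. Then
\[
\|f*\Gamma\|_{L^1}^2\le\int\frac{(f*\Gamma)^2}{\Gamma}=\iint e^{x\cdot x'/\tau^2}\,df(x)\,df(x')\le E_L(\tau^{-2}).
\]
This is at most $n^{-2}$ for $L=\lceil C_\sigma\log n/\log\log n\rceil$. The two laws of the $n$ samples are then within $\frac12$ in total variation, and Le Cam's two-point bound gives $\Rr_n\ge c/L$.
\end{proof}

\section{Conclusion}

The noise term in the guarantee of \citet{DHCZL} has the optimal order, even for centered independent noise and a known sphere. The reason is that the law of the noisy data does not determine the clean distribution. On the sphere, $p$ controlled moments leave an ambiguity of order $1/p$, and finiteness of all moments removes it.

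The upper bounds with higher moments require a known sphere, small noise, and a distribution close in $W_1$ to a smooth positive density. This includes all densities in a narrow band, but we have not treated all rough densities in a wide band. We have found the order of the floor in $\sigma$ for fixed $p$ and in $p$ for fixed $\sigma$, but not jointly. The noise in Theorem \ref{thm:HP} has compact support, but the support is not small. Whether small sub-Gaussian noise permits recovery on every closed manifold is not settled here.

\begin{thebibliography}{99}

\bibitem[Berestycki et~al.(1997)]{BCN}
H.~Berestycki, L.~Caffarelli and L.~Nirenberg. Further qualitative properties for elliptic equations in unbounded domains. \emph{Ann. Scuola Norm. Sup. Pisa}, 25, 1997.

\bibitem[Capitao-Miniconi and Gassiat(2023)]{CG}
J.~Capitao-Miniconi and \'E.~Gassiat. Deconvolution of spherical data corrupted with unknown noise. \emph{Electron. J. Stat.}, 17, 2023. arXiv:2203.00654.

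\bibitem[Capitao-Miniconi et~al.(2023)]{CGL}
J.~Capitao-Miniconi, \'E.~Gassiat and L.~Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

\bibitem[Cho and Yun(2018)]{CY}
Y.-K.~Cho and H.~Yun. Newton diagram of positivity for ${}_1F_2$ generalized hypergeometric functions. \emph{Integral Transforms Spec. Funct.}, 29, 2018.

\bibitem[Dahal et~al.(2023)]{DHCZL}
B.~Dahal, A.~Havrilla, M.~Chen, T.~Zhao and W.~Liao. On deep generative models for approximation and estimation of distributions on manifolds. arXiv:2302.13183, 2023.

\bibitem[Dedecker and Michel(2013)]{DM}
J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.}, 122, 2013.

\bibitem[Divol(2022)]{Divol}
V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 183, 2022.

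\bibitem[Dudley(1969)]{Dudley}
R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.

\bibitem[Gassiat et~al.(2022)]{GLL}
\'E.~Gassiat, S.~Le~Corff and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50, 2022. arXiv:2006.14226.

\bibitem[Goldenshluger(2002)]{Goldenshluger}
A.~Goldenshluger. Density deconvolution in the circular structural model. \emph{J. Multivariate Anal.}, 81, 2002.

\bibitem[H\"ormander(1990)]{Hormander}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem[Lane and Bates(1987)]{LB}
R.~G.~Lane and R.~H.~T.~Bates. Automatic multidimensional deconvolution. \emph{J. Opt. Soc. Amer. A}, 4, 1987.

\bibitem[Watson(1944)]{Watson}
G.~N.~Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, second edition, 1944.

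\bibitem[Wu and Yang(2020)]{WY}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\end{thebibliography}

\appendix

\section{An Alternative Construction: A Fourier Transform without Zeros}\label{app:HP}

The proof of Theorem \ref{thm:recovery}(ii) starts from a real zero of $\wh Q$. Here we exhibit a closed manifold whose uniform distribution has none, and deduce Theorem \ref{thm:HP}.

Identify $\R^{15}$ with the $3\times3$ quaternionic Hermitian matrices, with inner product $\re\operatorname{tr}(xy)$ and first coordinate $x_1=x_{11}$. Let $\Mm=\{vv^*:v\in\mathbb H^3,\ |v|=1\}$, which lies in the unit sphere. Its uniform distribution $Q$ is the law of $vv^*$ for $v$ uniform on $\mathbb S^{11}$.

\begin{lemma}\label{lem:zerofree}
For all $\zeta\in\R^{15}$, $|\wh Q(\zeta)|\ge c\,(1+|\zeta|)^{-4}$.
\end{lemma}

When $\zeta$ has equally spaced eigenvalues, the absence of zeros is a case of known positivity results for ${}_1F_2$ functions \citep{CY}. We give a direct proof for all $\zeta$.

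\begin{proof}
Let $r,s\ge0$ be the gaps between consecutive eigenvalues of $\zeta$. Put
\[
t=r+s\le2|\zeta|,\qquad m=rs\le t^2/4,\qquad S=t^2-m .
\]
The vector $(|v_1|^2,|v_2|^2,|v_3|^2)$ has the Dirichlet$(2,2,2)$ law. Diagonalizing $\zeta$ gives $|\wh Q(\zeta)|=|\varphi|$, where $\varphi=\E e^{i(s|v_3|^2-r|v_1|^2)}$. The variable $s|v_3|^2-r|v_1|^2$ has variance $2S/63$, so $|\varphi|\ge1-S/63$. This settles the case $S\le10$.

Now let $S>10$, so that $t>3$. By continuity we may assume $m>0$. By the Hermite--Genocchi formula, $i\varphi/120$ is the divided difference of $e^{iz}$ at the nodes $-r,-r,0,0,s,s$. Evaluating it by residues gives
\begin{gather*}
(mt)^3\varphi/120=A_0+A_+e^{is}+A_-e^{-ir},\\
A_0=t^3\big(rs+2i(s-r)\big),\qquad A_+=r^3\big(st+2i(s+t)\big),\qquad A_-=s^3\big(rt-2i(r+t)\big).
\end{gather*}
We show that the first term dominates. Expanding,
\begin{align*}
X:=|A_0|^2-|A_+|^2-|A_-|^2&=2m^3\big[t^2(2t^2-m)-4(2t^2+m)\big],\\
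|A_+A_-|^2&=m^6\big[m^2t^4+4t^2(2m^2+t^4)+16(2t^2+m)^2\big].
\end{align*}
It follows that $X^2-4|A_+A_-|^2=16(mt)^6(S-9)>0$. Since $t>3$, we also have $0<X\le4m^3t^4$ and $|A_0|\le t^5$. Hence
\[
|A_0|^2-(|A_+|+|A_-|)^2=X-2|A_+A_-|\ge\frac{16(mt)^6(S-9)}{2X}\ge2m^3t^2(S-9).
\]
Dividing by $|A_0|+|A_+|+|A_-|\le2t^5$ gives $|\varphi|\ge120(S-9)/t^6$. Finally $S-9\ge S/10\ge3t^2/40$, so $|\varphi|\ge9/t^4$.
\end{proof}

As in Wiener's Tauberian theorem, the absence of zeros lets us write a concentrated distribution as a signed mixture of translates of $Q$.

\begin{proof}[Proof of Theorem \ref{thm:HP}]
Let $D=15$, $N=p+16$, $w=w_N$ and $\varepsilon=c_p\sigma^p$, with $c_p$ small. Take $\beta\in\Nn(\sigma/2,p)$ with $\wh\beta$ supported in $B(0,R)$, $R=C_p/\sigma$, as in Step 1 of the proof of Theorem \ref{thm:floor}.

\textbf{Step 1: Choosing the perturbation.} Under $Q$ the coordinate $x_1=|v_1|^2$ has the Beta$(2,4)$ law, so Lemma \ref{lem:bump} holds with $Q$ in place of $\mu$. It gives $f=ag(x_1)Q$ with $\int x_1^j\,df=0$ for $j<L$, such that $Q'=Q+f$ has $W_1(Q,Q')\ge c/L$. Averaging a polynomial in $vv^*$ over $O(4)\times O(8)$, acting on $v_1$ and $(v_2,v_3)$, gives a polynomial in $x_1$ of no larger degree. So $f$ annihilates polynomials of degree less than $L$, and \eqref{eq:small} holds.

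By Lemma \ref{lem:zerofree} there is a real Schwartz function $u$ with $Q*u=\beta$. Put $h=f*u$, so that $Q'*u=\beta+h$ and $\wh h=\wh f\,\wh\beta/\wh Q$. Lemma \ref{lem:zerofree}, \eqref{eq:small} and Cauchy's estimates give $\|\wh h\|_{(N)}\le C_pR^{C_p}E_L(CR)$. Take $L=\lceil AR\rceil$ with $A$ large and independent of $\sigma$. Then \eqref{eq:decay} gives $|h|\le2^{-N-1}\varepsilon w$, and $W_1(Q,Q')\ge c_p\sigma$.

\textbf{Step 2: Truncating.} For large $\rho$ we have $|u|\le2^{-2N-1}\varepsilon w$ outside $B(0,\rho)$. Put
\[
u_\rho=u\,\mathbf 1_{B(0,\rho)}+\varepsilon w\,\mathbf 1_{B(0,\rho+2)},
\]
and let $P$ be $Q$ or $Q'$. Note that $2^{-N}w\le P*w\le2^Nw$ and $P*u\ge-|h|$. On $B(0,\rho+1)$,
\[
P*u_\rho\ge P*u-2^{-N-1}\varepsilon w+2^{-N}\varepsilon w\ge0 .
\]
Outside that ball only the second term of $u_\rho$ contributes. So $P*u_\rho\ge0$ everywhere.

\textbf{Step 3: Defining the noise.} For large $\rho$, both $Q*u_\rho$ and $Q'*u_\rho$ are within $C_p\varepsilon$ of $\beta$ in $L^1((1+|x|)^p\,dx)$. They have the same mass $1+O_p(\varepsilon)$ and the same first moment $O_p(\varepsilon)$, because $f$ annihilates affine functions. Multiply $u_\rho$ by a constant and translate it to obtain $u_*$ for which both convolutions have mass one and mean zero. Set
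\[
\nu=Q'*u_*,\qquad\nu'=Q*u_* .
\]
These distributions have compact support. For $2\le k\le p$, both $\|\nu\|_k$ and $\|\nu'\|_k$ are at most $\|\beta\|_k+C_p\varepsilon^{1/p}\le\sigma\sqrt{k/2}$, by the choice of $\varepsilon$. Finally, $Q*\nu=Q*Q'*u_*=Q'*\nu'$.
\end{proof}

\end{document}
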